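\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Meas}{\mathsf{Measure}}

\title[Private cut queries with bounded memory]{Private cut queries in almost linear time and space: the optimal trade-off between memory and error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A private synthetic graph that preserves all cuts of a graph with $n$ vertices and $m$ edges has error about $\sqrt{mn}$, which is vacuous for sparse unweighted graphs. Private multiplicative weights answers polynomially many cut queries with error $\tO(\sqrt m)$, but it stores a dense graph. We determine what is possible in between. With memory $s\ge m\ge n$, the optimal error is $\widetilde\Theta(\sqrt m\,(n^2/s)^{1/6})$ for online queries that are fixed in advance, and $\sqrt m\,(n^2/s)^{1/4}n^{\pm o(1)}$ for adaptive queries. Our algorithms take $\tO(s)$ time per query and allow arbitrary edge weights. Our lower bounds are unconditional. For graphs with $O(n)$ edges, almost linear time and space give error exponents $2/3$ and $3/4$, both optimal for that space, while error $n^{1/2+o(1)}$ requires $n^{2-o(1)}$ bits. The same trade-offs hold for general linear queries, with the universe size in place of $n^2$.
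\end{abstract}
\maketitle

\section{Introduction}

Suppose that a messaging service records how often each pair of users communicates. Over time, analysts ask how much traffic flows between two groups of users. The graph is sparse, so without privacy each such cut query takes one scan of the edge list. The service can afford memory proportional to the number $m$ of edges. It cannot afford one number for each of the $\binom n2$ pairs of users.

Liu, Upadhyay and Zou \cite{LUZ25} asked for private graph analysis that costs about as much time and space as its non-private counterpart. They gave a private synthetic graph computable in $\tO(m)$ time and $O(m)$ space, with cut error $\tO(m)$ whatever the weights are. Each known approach nevertheless has a serious drawback for our service.
\begin{enumerate}
\item A synthetic graph for all cuts has error of order $\sqrt{mn}$, even with unlimited computation \cite{EKKL20,LUZ24}. For $m=O(n)$ and unit weights, the empty graph is as good. Allowing multiplicative error does not bring the additive error below $n$ \cite{EKK26,LM26}.
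\item Adding independent noise to $k$ answers gives error about $\sqrt k$, which is vacuous once $k\ge m^2$.
\item Private multiplicative weights (PMW) \cite{HR10,GRU12} has error $\tO(\sqrt m)$ on unweighted graphs for any polynomial $k$. It maintains a weight for every pair of vertices.
\end{enumerate}
This leads to the question that we study.
\begin{quote}
How accurately can a private curator answer many cut queries with the time and space of a non-private one? More generally, how much accuracy does additional memory buy?
\end{quote}
We answer the question for every memory budget between $m$ and $n^2$.

\subsection{Problem definition}

The input is a vector $w\in\mathbb R_{\ge0}^N$ with at most $m$ nonzero entries. A \emph{linear query} is a vector $q\in[0,1]^N$, and its value is $\ip qw$. We assume that an entry of the current query can be read in constant time. For a weighted graph, $N=\binom n2$ and $w$ lists the edge weights. The \emph{cut query} for disjoint vertex sets $S,S'$ is the indicator of the pairs between $S$ and $S'$. Two inputs are \emph{neighboring} if they differ in one coordinate, by at most $1$.

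A mechanism receives $k$ queries from an analyst and answers each before it sees the next. An \emph{oblivious} analyst fixes the queries in advance. An \emph{adaptive} analyst may choose them from earlier answers. Both may know $w$. The \emph{error} is the largest absolute error among the $k$ answers.

\begin{definition}[Differential privacy \cite{DMNS06}]
A mechanism is $(\eps,\delta)$-differentially private if, for every adaptive analyst, all neighboring $w,w'$ and every set $\mathcal A$ of views of the analyst, $\Pr_w[\mathcal A]\le e^\eps\Pr_{w'}[\mathcal A]+\delta$.
\end{definition}

\begin{definition}[Memory]\label{d:mem}
A mechanism has \emph{$s$ bits of state} if it carries at most $s$ bits from one query to the next. It may also read the input, the index of the current query and an unlimited random string for free, and may use unlimited resources while it processes a query.
\end{definition}

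The lower bounds hold in this permissive model. For the algorithms we count all time and space, with a weight or noise sample occupying one word. The parameters $m$ and $k$ are public, but privacy does not depend on the bound $m$ being correct. The notation $\tO$ hides powers of $\log(Nk/(\beta\delta))$, where $\beta$ is the failure probability.

\subsection{Overview of our results}

\begin{theorem}[Cut queries]\label{t:main}
Let $n\le m\le s\le n^2/10$, $n^3\le k\le n^{O(1)}$ and $n^{-O(1)}\le\delta\le1/m$. Consider $(1,\delta)$-differentially private mechanisms with $\tO(s)$ bits of state that answer $k$ cut queries on graphs with $n$ vertices and at most $m$ edges. The smallest error achievable with probability $9/10$ is
\[
\widetilde\Theta\Big(\sqrt m\,\big(n^2/s\big)^{1/6}\Big)\ \text{ for oblivious analysts},\qquad
\sqrt m\,\big(n^2/s\big)^{1/4}n^{\pm o(1)}\ \text{ for adaptive analysts}.
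\]
The upper bounds hold for arbitrary nonnegative weights and use $\tO(s)$ space and $\tO(s)$ time per query. The lower bounds hold for unweighted graphs and $(S,V\setminus S)$-cuts.
\end{theorem}

We point out three consequences.

\textbf{Almost linear time and space.} For $s=m$ the errors are $\tO((mn)^{1/3})$ and $m^{1/4}n^{1/2+o(1)}$. Both are polynomially smaller than the error $\tO(m)$ of \cite{LUZ25}, and than the optimal error $\sqrt{mn}$ of a synthetic graph. Table~\ref{tab} shows the sparse case.

\textbf{The dense hypothesis of PMW is necessary.} Error $m^{1/2+o(1)}$ requires $n^{2-o(1)}$ bits of state, even if the graph has $O(n)$ edges and each query has $n$ bits.

\textbf{Adaptivity has a polynomial price.} With unlimited memory, both kinds of analyst can be served with error $\tO(\sqrt m)$. With memory $n^{2-\Omega(1)}$ the two optimal errors differ by a polynomial factor.

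\begin{table}[t]
\centering
\caption{Answering $k=\mathrm{poly}(n)$ cut queries on an unweighted graph with $O(n)$ edges, for $\eps=1$. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Error & Space & Time per query\\\hline
Independent noise & $\sqrt k$ & $n$ & $n$\\
Mirror descent \cite{EKKL20,LUZ24} & $n$ & $n^2$ & $n^2$\\
Sparse synthetic graph \cite{LUZ25} & $n$ & $n$ & $n$\\
PMW \cite{HR10,GRU12} & $n^{1/2}$ & $n^2$ & $n^2$\\\hline
This paper, oblivious (optimal for this space) & $n^{2/3}$ & $n$ & $n$\\
This paper, adaptive (optimal for this space) & $n^{3/4+o(1)}$ & $n$ & $n$\\\hline
\end{tabular}
\end{table}

The algorithms do not use the graph structure, so we also obtain the memory complexity of private online query answering in general.

\begin{theorem}[Linear queries; informal version of Theorems \ref{t:obl}, \ref{t:ada} and \ref{t:lb}]\label{t:lin}
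Consider a database of $m$ records from a universe of size $N$, and a sufficiently large polynomial number $k=\mathrm{poly}(N)$ of linear queries. Let $m^{-1/2}N^{o(1)}\le\gamma\le c$ for a small constant $c$. The memory needed for error $\gamma m$, including the database, is
\[
\widetilde\Theta\Big(m+\frac{N}{\gamma^6m^3}\Big)\ \text{ for oblivious analysts},\qquad
\Big(m+\frac{N}{\gamma^4m^2}\Big)N^{\pm o(1)}\ \text{ for adaptive analysts}.
\]
\end{theorem}

Appendix~\ref{s:compare} compares these results with earlier work.

\section{Technical Overview}

\textbf{(1) The exponents.} Let $\alpha$ be the target error and $\kappa=\alpha^2/m$. Like PMW, we keep a hypothesis and update it only when it answers a query badly. Privacy pays for about $\alpha^2$ updates. An update favors a typical edge over a non-edge by about $\alpha/m$, so a pair must be observed for $b\approx m^2/\alpha^2$ updates before it can be classified. With memory $s$ we can therefore examine about $s\alpha^2/b=s\kappa^2$ pairs in total.

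Against an adaptive analyst all $N$ pairs must be examined, which gives $s\approx N/\kappa^2$. For fixed queries, a random $1/\kappa$ fraction of the pairs already determines the answers, which gives $s\approx N/\kappa^3$.

\textbf{(2) Oblivious analysts.} The hypothesis is supported on a small pool of sampled pairs, as in memory-bounded learning with experts \cite{PZ23,PR23}. Their guarantees for oblivious losses do not apply directly, because the queries that cause updates depend on the pool. Moreover, too many sampled pairs look promising for us to keep them all. We therefore \emph{play} some promising pairs in the hypothesis and only \emph{watch} others. A played pair cannot keep looking promising. By a sampling argument in the style of Clarkson \cite{Cla95}, few watched pairs do, and we can keep those forever.

\textbf{(3) Adaptive analysts.} An analyst who learns the pool can make each edge look bad exactly while it is examined. We cap all hypothesis weights at $1$. The noise that protects the data then also hides the times at which a pair is sampled. Using privacy to protect internal randomness is an idea of Hassidim et al.\ \cite{HKMMS20}. A hypothesis can be used only about $\alpha^2$ times before this protection expires. We therefore arrange learners in a chain, in which each one is replaced periodically and retrained by its predecessor.

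\textbf{(4) Lower bounds.} The analyst asks random cuts that are slightly correlated with each edge. A fingerprinting argument \cite{BUV14,DSSUV15} shows that accurate answers are correlated with many edges. In the adaptive case the analyst also stops using the edges that it has traced, as in \cite{HU14,SU15}. By privacy, the correlation with an edge persists when that edge is deleted from the input. The mechanism must then have found the edge in the queries. This is an instance of the light bulb problem \cite{Val88,DS18}, and we bound the probability of solving it with little memory.

\section{Private cut queries with bounded memory}

Throughout, $0<\eps\le1$, $\beta,\delta\in(0,1)$, $k\ge2$ and $m\le s\le N$. Let $\Lambda=C_0\ln(Nk/(\beta\delta))$ for a large constant $C_0$. An event is \emph{negligible} if it has probability $(Nk)^{O(1)}e^{-\Lambda}$. Put $\sig(x)=1/(1+e^{-x})$ and $\varphi(x)=\ln(1+e^x)$, so that $\varphi'=\sig$.

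\subsection{Common components}\label{s:common}

\textbf{Removing large weights.} We begin with a shifted form of the high-pass filter of \cite{LUZ25}. For each $e$ with $w_e>0$, draw $Z_e\sim\mathrm{Lap}(2/\eps)$ and set $\widehat w_e=\max\{0,w_e+Z_e-2\Lambda/\eps\}$. Set $\widehat w_e=0$ elsewhere. Define the \emph{residual}
\[
z=\frac{\eps}{4\Lambda}(w-\widehat w).
\]
Outside a negligible event, $z\in[0,1]^N$ and $\|z\|_1\le m$. The algorithms below answer queries on $z$. An answer $a$ for $z$ is released as $\ip q{\widehat w}+4\Lambda a/\eps$.

Each algorithm fixes a target $\alpha\ge\Lambda^2\sqrt m$. If $\alpha>m$, it always answers $0$ for $z$. So we may assume $\Lambda^4\le\alpha\le m$.

\textbf{Noisy tests.} The procedure $\Test(a)$ \emph{fires} with probability $\sig(\Lambda a/\alpha)$. It is \emph{incorrect} if it fires when $a\le-\alpha$, or does not fire when $a\ge\alpha$. This has probability at most $e^{-\Lambda}$. The procedure $\Meas(a)$ performs binary search over the integers $i\in[0,6m]$ using $\Test(a-i)$. It makes at most $\Lambda$ tests. If they are correct and $a\in[0,6m]$, its output is within $2\alpha$ of $a$.

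The next lemma is a form of the sparse vector technique with fresh noise (compare \cite{CL23}). Put $B=\alpha^2/(20\Lambda^3)$.

\begin{lemma}\label{l:test}
Consider two processes that run a finite sequence of tests. The earlier outcomes determine the argument of the next test in each process, and whether that test is \emph{marked}. Suppose that, given the same earlier outcomes, the two arguments are equal for unmarked tests and differ by at most $d\in(0,1]$ for marked tests. Suppose also that at most $B$ marked tests fire in any run. Then $\Pr[\mathcal A]\le e^d\Pr'[\mathcal A]+e^{-\Lambda}$ for every set $\mathcal A$ of outcome sequences.
\end{lemma}

\textbf{Learners.} Let $\eta=\alpha/(10m)$. A \emph{learner} holds a pool $P\subseteq[N]$ and a number $x_e\ge-\Lambda$ for each $e\in P$. Its hypothesis is $h_e=f(x_e)$ on $P$ and $h_e=0$ elsewhere. We use either $(f,F)=(\exp,\exp)$ or $(f,F)=(\sig,\varphi)$, where $F$ appears only in the analysis. An \emph{update} with $g\in[-1,1]^N$ has two steps.
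\begin{enumerate}
\item If $\Test(\|h\|_1-4m)$ fires, replace $g$ by $-\mathbf 1$.
\item Set $x_e\leftarrow\max\{x_e+\eta g(e),-\Lambda\}$ for all $e\in P$.
\end{enumerate}
Between updates, elements may be deleted, or inserted with $x_e=-\Lambda$. Let $g_t$ be the vector used in the second step of update $t$. For every $e$, in the pool or not, put $X_e(t)=\eta\sum_{i\le t}g_i(e)$.

\begin{lemma}\label{l:pot}
If all tests are correct, then $\|h\|_1\le6m$ throughout the first $k$ updates. Suppose also that $z^*\ge0$, $\|z^*\|_1\le2m$, and each $g$ given to the learner satisfies $\ip g{z^*-h}\ge\alpha$. Then after $t\le k$ updates,
\[
\sum_ez^*_eX_e(t)-\sum_{e\in P}F(x_e)\ge4m\eta^2t-1 .
\]
\end{lemma}

\textbf{Windows.} Let $b$ be the power of two with $2\Lambda/\eta^2\le b<4\Lambda/\eta^2$. Then $b=O(\Lambda m^2/\alpha^2)$ and $b\le m$. A \emph{window} is a set of update indices of the form $(i2^j,(i+1)2^j]$ with $2^j\le b$. Each update lies in at most $\Lambda$ windows. A window $(i,j]$ is \emph{rising} for a sequence $Y$ if $Y(j)-Y(i)\ge2\Lambda$.

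\begin{lemma}\label{l:count}
If $Y$ increases by at most $\eta$ per step and at most $R$ windows inside $(0,t]$ are rising for $Y$, then $Y(t)-Y(0)\le\eta^2t+2\Lambda(R+\Lambda)$.
\end{lemma}

\subsection{The algorithm for oblivious analysts}\label{s:obl}

Set
\[
\alpha=\Lambda^2\sqrt m\,(N/s)^{1/6},\qquad T=\lfloor\alpha^2/\Lambda^5\rfloor,\qquad J=\lceil T/s\rceil .
\]
Let $K$ be the power of two with $K\le\alpha^2/(\Lambda^2m)<2K$. Split $[N]$ into groups of size $K$, padding with zero coordinates. Choose one uniform element from each group with a $2\lceil\Lambda\rceil$-wise independent hash function. Let $U$ be the set of chosen elements. Only the hash function is stored.

A \emph{block} contains each element of $U$ independently with probability $\pi=\min\{1,s/|U|\}$. We divide the updates into \emph{phases} whose length is the least power of two that is at least $s$. Every window lies in one phase, and there are at most $J$ phases. Let $\Gamma_I$ be the set of $e\in U$ such that window $I$ is rising for $X_e$. The pool is governed by three rules.
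\begin{itemize}
\item[(O1)] One block, the \emph{net}, is in the pool from the start and forever.
\item[(O2)] For each window $I$, draw two new independent blocks, its \emph{play block} and its \emph{watch block}. Track $\sum_{t\in I}g_t(e)$ for their elements. When $I$ ends, the elements of $\Gamma_I$ in the play block are kept in the pool until the phase ends. Each element of $\Gamma_I$ in the watch block receives a new \emph{counter}, which is discarded when the phase ends.
\item[(O3)] A counter of $e$ counts the windows $I'$ that start after its creation and have $e\in\Gamma_{I'}$. When it reaches $J$, the element $e$ is \emph{promoted}: it is kept in the pool forever.
\end{itemize}

\begin{algorithm}[h]
\caption{Answering an oblivious analyst}\label{a:obl}
\KwIn{The residual $z$ and a stream of $k$ queries.}
Start a learner with $f=\exp$ and rules (O1)--(O3)\;
\For{each query $q$}{
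Run $\Test(\ip g{z-h}-3\alpha)$ for $g=q$ and $g=-q$, stopping at the first that fires\;
If neither fires, answer $\ip qh$\;
Otherwise answer $\Meas(\ip qz)$ and update the learner with $g$\;
If the learner has made $T$ updates, halt\;
}
\end{algorithm}

\begin{theorem}\label{t:obl}
The filter followed by Algorithm~\ref{a:obl} is $(\eps,\delta)$-differentially private. For any fixed $k$ linear queries, with probability at least $1-\beta$ it uses $\tO(s)$ space, takes $\tO(s)$ time for initialization and for each query, and answers all queries with error
\[
O\big(\eps^{-1}\Lambda^3\sqrt m\,(N/s)^{1/6}\big).
\]
\end{theorem}

\subsection{The algorithm for adaptive analysts}\label{s:ada}

Set
\[
L=\big\lceil\sqrt{\log_2k}\,\big\rceil,\qquad r=2^L,\qquad\alpha=\Lambda^2\sqrt m\,(rN/s)^{1/4},\qquad T=\lfloor\alpha^2/(r\Lambda^5)\rfloor .
\]
The assumption $\alpha\le m$ implies $T\ge\lfloor\Lambda^3\rfloor$. Each learner now has $f=\sig$, its own coins and its own numbering of updates. Its pool is governed by two rules.
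\begin{itemize}
\item[(A1)] When a window starts, draw its \emph{block}, which contains each element of $[N]$ independently with probability $s/N$. Insert the elements of the block that are not in the pool.
\item[(A2)] After each update, delete every element that has $x_e<0$ and is in no block of an unfinished window.
\end{itemize}

\begin{algorithm}[h]
\caption{Answering an adaptive analyst}\label{a:ada}
\KwIn{The residual $z$ and a stream of $k$ queries.}
Put $h^0=z$, and start learners at levels $1,\dots,L$ with hypotheses $h^1,\dots,h^L$\;
\For{each query $q$}{
For $j=1,\dots,L$ and $g=q,-q$, run $\Test(\ip g{h^{j-1}-h^j}-2\cdot4^{j-1}\alpha)$, stopping at the first that fires. If none fires, put $j=L+1$\;
\emph{Consult} level $j-1$, that is, answer $\Meas(\ip q{h^{j-1}})$\;
If $j\le L$, update learner $j$ with $g$, and halt if it has now made $T$ updates\;
If $j\ge2$ and learner $j-1$ has been consulted $rT$ times, replace it by a new learner\;
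}
\end{algorithm}

\begin{theorem}\label{t:ada}
The filter followed by Algorithm~\ref{a:ada} is $(\eps,\delta)$-differentially private. For any $k$ adaptively chosen linear queries, with probability at least $1-\beta$ it uses $\tO(s)$ space, takes $\tO(s)$ time for initialization and for each query, and answers all queries with error
\[
2^{O(\sqrt{\log k})}\,\eps^{-1}\Lambda^3\sqrt m\,(N/s)^{1/4}.
\]
\end{theorem}

\begin{remark}\label{r:bits}
For $0/1$ queries, every stored $x_e+\Lambda$ is an integer multiple of $\eta$, and $\widehat w$ is a function of the input and the random string. The sizes of all pools, blocks and lists of counters depend only on the queries, the sampling coins and the test outcomes. Halting when they exceed their bounds is therefore post-processing. With this rule, both algorithms have $\tO(s)$ bits of state in the sense of Definition~\ref{d:mem}.
\end{remark}

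\section{Conclusion and Limitations}

We determined how the error of private cut queries, and of general linear queries, depends on the memory of the curator. On sparse graphs, almost linear resources suffice for polynomially sublinear error, and they do not suffice for the error of PMW.

The mechanisms are interactive, and they do not output one graph that is accurate for all cuts. No private algorithm can do that with our error. The adaptive upper bound loses a factor $2^{O(\sqrt{\log k})}$, and we do not know whether it can be made polylogarithmic. We have not optimized logarithmic factors or implemented the algorithms. The lower bounds concern memory, and say nothing about running time when memory is unlimited.

\appendix

\section{Technical background}

We use basic composition, the Laplace mechanism, the Chernoff and Azuma inequalities, and the following facts.

\begin{fact}[\cite{BR94}]\label{f:br}
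Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent variables in $[0,1]$ with $\E X=\mu$. Then $\Pr[|X-\mu|\ge a]\le8\big((t\mu+t^2)/a^2\big)^{t/2}$.
\end{fact}

\begin{fact}[Matrix Chernoff {\cite[Theorem 5.1.1]{Tro15}}]\label{f:mc}
Let $\psi_1,\dots,\psi_k\in\mathbb R^m$ be independent with $\|\psi_t\|_2^2\le a$, and let $Q=\sum_t\psi_t\psi_t^\top$. Then $\E\|Q\|\le2\|\E Q\|+a\ln m$. If $\E Q=kI$, then $Q\succeq kI/2$ with probability at least $1-me^{-k/(8a)}$.
\end{fact}

For a uniform sign vector $x$, we have $\operatorname{Var}(x^\top Cx)\le2\|C\|_F^2$. Also $\E\exp(\ip cx^2/(4\sigma^2))\le\sqrt2$ whenever $\|c\|_2\le\sigma$. Finally, both choices of $(f,F)$ satisfy $0\le f'\le f=F'$. So for $|a|\le1/2$,
\begin{equation}\label{e:taylor}
f(x+a)\le e^{\max\{a,0\}}f(x),\qquad F(x+a)\le F(x)+(a+a^2)f(x).
\end{equation}

\section{Missing proofs in Section \ref{s:common}}\label{s:pcommon}

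\begin{proof}[Proof of Lemma \ref{l:test}]
Put $a=2\Lambda/d\ge1$ and $u=2\Lambda^2/\alpha\le1/5$. Consider a marked test that fires with probability $p=\sig(x)$ in the first process and $\sig(x-c)$ in the second. Then $|c|\le\Lambda d/\alpha=u/a$. Let $o\in\{0,1\}$ indicate firing. By \eqref{e:taylor}, the log-likelihood ratio of the outcome is
\[
\ell=oc-\varphi(x)+\varphi(x-c)\le(o-p)c+pc^2 .
\]
Put $y=ac-5u^2$. Then $|y|\le2u$, so $e^y-1\le y+4u^2$. Since $ac^2\le u^2$, in the first process we have
\[
\E\,e^{a\ell-5u^2o}\le\exp\big(p(-ac+ac^2+y+4u^2)\big)\le1 .
\]
Thus $\exp(\sum(a\ell-5u^2o))$, with the sum over marked tests, is a supermartingale. Unmarked tests have log-likelihood ratio $0$. The total log-likelihood ratio therefore exceeds $d$ with probability at most $\exp(5u^2B-ad)=e^{-\Lambda}$.
\end{proof}

\textbf{Privacy of the filter and the tests.} The filter is $(\eps/2,e^{-\Lambda})$-differentially private. If the changed coordinate is positive in both inputs, this is the Laplace mechanism. Otherwise its output is $0$ for one input, and is $0$ with probability at least $1-e^{-\Lambda}$ for the other.

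Now fix $\widehat w$, the sampling coins and the coins of the analyst. In both algorithms the test outcomes then determine all queries, answers and hypotheses of learners. Neighboring residuals differ by at most $\eps/2$ in $\ell_1$. Mark the tests that involve $z$. By Lemma~\ref{l:test} and composition, the mechanism is $(\eps,\delta)$-differentially private \emph{provided that at most $B$ tests involving $z$ fire in any run}.

\begin{proof}[Proof of Lemma \ref{l:pot}]
An insertion, or a truncation at $-\Lambda$, increases each of $\|h\|_1$ and $\sum_PF(x_e)$ by at most $e^{-\Lambda}$. The total of these increases is $O(Nke^{-\Lambda})\le0.1$.

If the test in the first step of an update fires, then $g_t=-\mathbf1$ and no weight increases. Otherwise $\|h\|_1\le5m$, and the update multiplies it by at most $e^{0.1}$. Hence $\|h\|_1\le5e^{0.1}m+0.1\le6m$ at all times.

If that test fires, then $\|h\|_1\ge3m$, so $\ip{-\mathbf1}{z^*-h}\ge m\ge\alpha$. Thus every update has $\eta\ip{g_t}{z^*}\ge\eta\ip{g_t}h+10m\eta^2$. By \eqref{e:taylor}, it increases $\sum_PF(x_e)$ by at most $\eta\ip{g_t}h+6m\eta^2$. Deletions do not increase this sum. Summing over the updates proves the claim.
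\end{proof}

\begin{proof}[Proof of Lemma \ref{l:count}]
Partition $(0,t]$ into at most $t/b+\Lambda$ windows. While some part is rising, split it into its two halves. A window of length $1$ is not rising, and there are at most $R$ splits. We end with at most $t/b+\Lambda+R$ parts, on each of which $Y$ increases by less than $2\Lambda$. Finally, $2\Lambda/b\le\eta^2$.
\end{proof}

\section{Missing proofs in Section \ref{s:obl}}

Fix the queries and the residual $z$. When all tests are correct, Lemma~\ref{l:pot} gives $-\Lambda\le x_e\le\ln(6m)<\Lambda$ for every element of the pool. Consequently,
\begin{equation}\label{e:avoid}
\text{$\Gamma_I$ contains no element that is in the pool throughout $I$.}
\end{equation}

\begin{lemma}\label{l:space}
Outside a negligible event, the pool always has $O(\Lambda^2s)$ elements, and there are always $O(\Lambda^2s)$ counters.
\end{lemma}
\begin{proof}
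Each $g_t$ is one of $2k+1$ fixed vectors. Once $U$ is drawn, the set $\Gamma_I$ therefore belongs to a fixed family $\mathcal F_{|I|}$ of at most $e^{\Lambda|I|}$ sets.

The net misses a given set of size at least $2\Lambda\ell/\pi$ with probability at most $e^{-2\Lambda\ell}$. By a union bound over the families $\mathcal F_\ell$ and by \eqref{e:avoid}, we may assume $|\Gamma_I|\le2\Lambda|I|/\pi$ for all $I$. The two blocks of $I$ have no effect before $I$ ends, so they are independent of $\Gamma_I$. By the Chernoff bound, each meets $\Gamma_I$ in $O(\Lambda|I|)$ elements. The windows of a phase have total length $O(\Lambda s)$. So rule (O2) adds $O(\Lambda^2s)$ elements and counters per phase.

It remains to count promotions. Fix a phase and a set $\Gamma\in\mathcal F_\ell$. Whenever a window $I'$ of the phase ends, reveal for each $e\in\Gamma\cap\Gamma_{I'}$ in turn whether it lies in the two blocks of $I'$. Given that $e$ lies in at least one of them, it lies in the play block with probability at least $1/2$. So the probability that $3\Lambda\ell$ counters are created in $\Gamma$ before (O2) plays an element of $\Gamma$ is at most $2^{-3\Lambda\ell}\le e^{-2\Lambda\ell}$. By a union bound, we may assume that this happens for no phase, no $\ell$ and no $\Gamma\in\mathcal F_\ell$.

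By \eqref{e:avoid}, no element of $\Gamma_I$ was played in the phase of $I$ before $I$ started. Hence $I$ increments at most $3\Lambda|I|$ counters. There are thus $O(\Lambda^2T)$ increments in the whole run, and $O(\Lambda^2T/J)=O(\Lambda^2s)$ promotions. The net has $O(s)$ elements by the Chernoff bound.
\end{proof}

\begin{lemma}\label{l:rise}
Outside a negligible event, each $e\in U$ belongs to $\Gamma_I$ for at most $R=\Lambda/\pi+O(\Lambda J^2)$ windows $I$.
\end{lemma}
\begin{proof}
Fix $e$, and call a window rising if it is rising for $X_e$. Consider a modified run that uses the same coins but never creates a counter for $e$. The two runs have the same updates until $e$ is promoted in the real run. In the modified run, the rising windows are independent of the membership of $e$ in watch blocks.

Call a rising window of the modified run \emph{early} if at least $J$ rising windows of the same phase start after it ends. Each phase has at most $J+\Lambda$ rising windows that are not early. Indeed, take the first of them to end. Each of the others contains its last update or starts after it.

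Order the early windows by their ends. With probability at least $1-e^{-\Lambda}$, either there are fewer than $\lceil\Lambda/\pi\rceil$ of them, or $e$ lies in the watch block of one of the first $\lceil\Lambda/\pi\rceil$. In the second case, $e$ is promoted at the latest when $J$ rising windows that start after this one have ended. In both cases, at most $\Lambda/\pi+O(J(J+\Lambda))$ rising windows of the real run end by the time $e$ is promoted or the run stops. By \eqref{e:avoid}, any later rising window contains the update at which $e$ was promoted. There are at most $\Lambda$ such windows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:obl}]
At most $T(\Lambda+1)\le B$ tests involving $z$ fire, so privacy follows from Appendix~\ref{s:pcommon}.

Let $z^*$ equal $Kz$ on $U$ and $0$ elsewhere. For a fixed $q\in[0,1]^N$, apply Fact~\ref{f:br} to $\ip q{z^*}/K$, with $t=2\lceil\Lambda\rceil$, $\mu\le m/K$ and $a=\alpha/K$. We have $(tmK+t^2K^2)/\alpha^2=O(1/\Lambda)$. So outside a negligible event, $|\ip q{z^*-z}|\le\alpha$ for all $k$ queries and for $q=\mathbf1$. In particular $\|z^*\|_1\le2m$.

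Assume also that all tests are correct. Then each answer is within $4\alpha$ of $\ip qz$. Each $g$ given to the learner has $\ip g{z-h}\ge2\alpha$, and hence $\ip g{z^*-h}\ge\alpha$.

Suppose that the learner makes $T$ updates. By Lemma~\ref{l:pot}, some $e\in U$ has $X_e(T)\ge2\eta^2T-1$. By Lemmas~\ref{l:count} and~\ref{l:rise}, $X_e(T)\le\eta^2T+2\Lambda(R+\Lambda)$. Therefore
\[
T=O(b(R+\Lambda))=O\Big(\frac{\Lambda^2m^2}{\alpha^2}\Big(1+\frac N{Ks}+\frac{T^2}{s^2}\Big)\Big)
=O\Big(\frac{\alpha^2}{\Lambda^6}+\frac{\alpha^2}{\Lambda^8}+\frac T{\Lambda^3}\Big).
\]
The last step uses $\alpha^2\ge\Lambda^4m$, $N/s=\alpha^6/(\Lambda^{12}m^3)$ and $s\ge m$. The right side is $O(T/\Lambda)$, a contradiction when $C_0$ is large. So the algorithm does not halt, and its error on $w$ is at most $16\Lambda\alpha/\eps$.

At any time there are $O(\Lambda)$ blocks, each of size $O(s)$ outside a negligible event. A block is drawn in $\tO(s)$ time by skipping geometrically many groups. Each counter tracks at most $\Lambda$ sums. Together with Lemma~\ref{l:space}, this gives the time and space bounds.
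\end{proof}

\section{Missing proofs in Section \ref{s:ada}}

Put $R=\lceil\Lambda N/s\rceil$. Write $x_e^+=\max\{x_e,0\}$ for an element of the pool, and $x_e^+=0$ for any other element.

\begin{lemma}\label{l:lag}
Outside a negligible event, every learner that completes $T$ updates satisfies, at that time and for all $e$,
\[
X_e(T)-x_e^+\le\eta^2T+2\Lambda(R+\Lambda)+\Lambda .
\]
\end{lemma}
\begin{proof}
Fix $e$ and one of the at most $L(k+1)$ learners that may be created. If this learner completes $T$ updates, define $Y(t)=\min_{t\le i\le T}X_e(i)$. This sequence is nondecreasing, increases by at most $\eta$ per step, and has $Y(0)\le0$. Order its rising windows by their ends. Say that $e$ is \emph{missed} if there are at least $R$ of them and $e$ lies in none of the blocks of the first $R$.

We first show that a miss is negligible. Compare the real run with one in which $e$ is never inserted into the pool of this learner. In the modified run, $Y$ is independent of the membership of $e$ in this learner's blocks. So a miss has probability at most $(1-s/N)^R\le e^{-\Lambda}$.

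Now fix $\widehat w$, all blocks and the coins of the analyst. The test outcomes determine the queries, the vectors $g_t$ and whether $e$ is missed. Rules (A1) and (A2) treat each element separately. Given the same outcomes, the two runs therefore differ only in the weight of $e$ in this one hypothesis, and this weight lies in $[0,1]$. Mark the tests that involve this hypothesis. They fire only when the learner is updated or consulted, so at most $2T+rT(\Lambda+1)\le B$ of them fire. Apply Lemma~\ref{l:test} with $d=1$ and average over the fixed coins. In the real run, a miss has probability at most $4e^{-\Lambda}$.

Suppose that $e$ is not missed. If $Y$ has fewer than $R$ rising windows, the claim follows from Lemma~\ref{l:count} and $X_e(T)=Y(T)$. Otherwise $e$ lies in the block of one of the first $R$ rising windows, say $(i,j]$. Lemma~\ref{l:count} gives $Y(i)\le\eta^2T+2\Lambda(R+\Lambda)$. Since $Y(j)>Y(i)$, some $i'\in[i,j)$ has $X_e(i')=Y(i)$. The element $e$ is in the pool from update $i'+1$ through update $j$. For as long as it stays there, after update $t$ it has
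\[
x_e\ge-\Lambda+X_e(t)-Y(i).
\]
For $t\ge j$ the right side is at least $-\Lambda+Y(j)-Y(i)>0$. So $e$ is not deleted again, and $t=T$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ada}]
Let $c_j$ be the total number of consultations of level $j$. Then $c_L\le k$. Level $j-1$ is consulted exactly when level $j$ is updated, and at most $c_j/(rT)+1$ learners ever occupy level $j$. Hence $c_{j-1}\le c_j/r+T$. Since $r^L\ge k$, we get $c_0\le2T+1$ in every run. At most $(2T+1)(\Lambda+1)\le B$ tests involving $z$ fire, which proves privacy.

Assume that all tests are correct. We claim that if no comparison at levels $1,\dots,j$ fires on $q$, then $|\ip q{z-h^j}|\le(4^j-1)\alpha$. This is trivial for $j=0$, and the induction step is
\[
(4^{j-1}-1)\alpha+(2\cdot4^{j-1}+1)\alpha\le(4^j-1)\alpha .
\]
So all answers for $z$ have error at most $(4^L+1)\alpha$. When learner $j$ is given $g$, we have
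\[
\ip g{z-h^j}\ge(2\cdot4^{j-1}-1)\alpha-(4^{j-1}-1)\alpha\ge\alpha .
\]
Thus Lemma~\ref{l:pot} applies to every learner with $z^*=z$.

Suppose that some learner completes $T$ updates. We have $z\in[0,1]^N$, $\|z\|_1\le m$ and $\varphi(x)\ge\max\{x,0\}$. So Lemmas~\ref{l:pot} and~\ref{l:lag} give
\[
4m\eta^2T-1\le\sum_ez_e\big(X_e(T)-x_e^+\big)\le m\big(\eta^2T+O(\Lambda R)\big).
\]
Hence $T=O(bR)=O(\Lambda^2m^2N/(\alpha^2s))=O(\alpha^2/(r\Lambda^6))=O(T/\Lambda)$, a contradiction. So the algorithm does not halt, and its error on $w$ is $O(4^L\Lambda\alpha/\eps)$.

An element with $x_e\ge0$ has weight at least $1/2$, so a pool has at most $12m$ such elements. Its other elements lie in at most $\Lambda$ blocks, each of size $O(s)$ outside a negligible event. There are $L\le\Lambda$ learners at a time. This gives the time and space bounds.
\end{proof}

\section{Optimality of our algorithms}

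\begin{theorem}\label{t:lb}
There are constants $c,C>0$ for which the following holds. Let $\alpha\ge\sqrt m$ and $\kappa=\alpha^2/m$. Consider either
\begin{itemize}
\item[(a)] $(S,V\setminus S)$-cut queries, with $N=\binom n2$ and $n\le m\le n^2/10$, or
\item[(b)] arbitrary queries in $\{0,1\}^N$, with $m\le N/2$ and $\alpha\le cm$.
\end{itemize}
Suppose that a $(1,1/m)$-differentially private mechanism has $s$ bits of state. Suppose that, on every $w\in\{0,1\}^N$ with $m$ ones, it answers $\lceil C\alpha^2\ln N\rceil$ queries with error at most $\alpha$ with probability at least $9/10$. If this holds for every oblivious analyst, then $s+m\ge cN/(\kappa^3\ln^6N)$. If it holds for every adaptive analyst, then $s+m\ge cN/(\kappa^2\ln^6N)$.
\end{theorem}

We work with bipartite graphs on $V_1\times V_2$, identified with their $0/1$ matrices. In case (a), $|V_1|=|V_2|=\lfloor n/2\rfloor$. In case (b), $|V_1|=1$ and $|V_2|=N$, so that a cut is an arbitrary $0/1$ query. From now on $N=|V_1||V_2|$, which changes $N$ by at most a constant factor, and $\lambda=\ln N$.

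\subsection{Locating a correlated pair with bounded memory}

The following lemma says that, apart from a rare event, a small state does not reveal which pair of coordinates is correlated. Stopping at the first informative state follows Raz \cite{Raz17}.

\begin{lemma}\label{l:pair}
Let $k\le N^3$, $s\ge\lambda$ and $|\rho_1|,\dots,|\rho_k|\le\rho\le1/4$. Under $P_0$, the samples $(x_t,y_t)\in\{\pm1\}^{V_1}\times\{\pm1\}^{V_2}$ are independent and uniform. Under $P_e$, for $e=(u,v)$, they are independent with density $1+\rho_tx_t(u)y_t(v)$. Let $M_0$ be fixed, and let $M_t\in\{0,1\}^s$ be computed from $t$, $M_{t-1}$, $(x_t,y_t)$ and fresh coins. There are stopping times $\tau_e$ such that
\begin{itemize}
\item[(i)] $P_e[M_t=a,\ \tau_e>t]\le2P_0[M_t=a]$ for all $e$, $a$ and $0\le t\le k$;
\item[(ii)] $\sum_eP_e[\tau_e\le k]=O\big(1+\lambda^4k\rho^2(s+\rho^4s^2)\big)$.
\end{itemize}
If $|V_1|=1$, the term $\rho^4s^2$ may be omitted.
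\end{lemma}

\begin{proof}
\emph{Step 1: the stopping times.} Define inductively
\[
p_t(e,a)=P_e[M_t=a,\ \tau_e\ge t]\,/\,P_0[M_t=a],
\]
where $\tau_e$ is the first $t$ with $p_t(e,M_t)>2$. Property (i) is immediate.

All expectations below are under $P_0$. For a fixed $e=(u,v)$, write
\[
p_t=p_t(e,M_t),\qquad W_t=\mathbf1[p_t>2],\qquad\xi_t=\rho_t\,p_{t-1}(1-W_{t-1})\,x_t(u)y_t(v).
\]
The $\xi_t$ are martingale differences with $|\xi_t|\le2\rho$. We have $p_0=1$ and
$p_t=\E[p_{t-1}(1-W_{t-1})+\xi_t\mid M_t]\le3$.
Given $M_{t-1}$, the state $M_t$ is independent of the earlier history. Induction therefore gives
\[
p_t=\E\Big[1+\sum_{i\le t}\xi_i-\sum_{i<t}p_iW_i\ \Big|\ M_t\Big].
\]
Multiply by $W_t$, take expectations and sum over $t$. With $H=\sum_tW_t$, we have
\[
\sum_tW_t\Big(p_t-1+\sum_{i<t}p_iW_i\Big)\ge H+H(H-1)=H^2 .
\]
Regard $W_t$, $\xi_t$ and $H$ as matrices indexed by $e$. We have shown that
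\begin{equation}\label{e:nu}
\nu:=\E\|H\|_F^2\le\sum_{i\le t}\E\ip{W_t}{\xi_i}.
\end{equation}
Also $\sum_eP_e[\tau_e\le k]=\sum_{e,t}\E[p_tW_t]\le3\nu$. It remains to bound $\nu$.

We will discard $O(Nk)$ events of probability $O(N^{-20})$. The sums involved are at most $Nk^2$ in absolute value, so this costs $O(1)$ in total.

\emph{Step 2: nearby times.} Let $b_0$ be the largest power of two that is at most $\max\{1,1/(640\rho^2\lambda)\}$. Then $1/b_0=O(\rho^2\lambda)$. Split time into intervals of length $b_0$. We may assume that every entry of every prefix sum of the $\xi_i$ within such an interval is at most $1/2$. This is trivial if $b_0=1$, and follows from Azuma's inequality otherwise. The pairs $i\le t$ that lie in a common interval thus contribute at most $\E\sum_eH(e)/2\le\nu/2$ to \eqref{e:nu}.

Every other pair $i<t$ lies in $I\times I'$ for a unique pair of sibling dyadic intervals $I<I'$ of length at least $b_0$. Fix such a pair, truncating $I'$ at $k$. Put
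\[
Y=\sum_{i\in I}\xi_i,\qquad H_{I'}=\sum_{t\in I'}W_t,\qquad Q=\E[H_{I'}\mid M_{\max I}],\qquad\nu_{I'}=\E\|H_{I'}\|_F^2 .
\]
By the Markov property, the contribution of $I\times I'$ is $\E\ip QY$.

\emph{Step 3: level sets.} The sets $D_\zeta=\{e:Q(e)>\zeta\}$ belong to a fixed family of at most $2^s(N+1)$ sets. We claim that, with probability $1-O(N^{-20})$, every $D$ in this family satisfies
\begin{equation}\label{e:level}
\sum_{e\in D}Y(e)\le O(\rho)\sqrt{s|D|\big(|I|+\lambda\sqrt{|D|}\big)} .
\end{equation}
Split $D$ into two parts. The part $D'$ consists of the rows with at most $\sqrt{|D|}$ entries. The other part has at most $\sqrt{|D|}$ rows, and so at most $\sqrt{|D|}$ entries in each column. The roles of rows and columns are symmetric, so it suffices to treat $D'$.

For $u\in V_1$ and $S\subseteq V_2$, put $c_i(u,S)=x_i(u)\sum_{v\in S}\xi_i(u,v)$. Given the past, this is a linear form in $y_i$ alone, whose coefficient vector has squared norm at most $4\rho^2|S|$. Hence $\E\exp(\sum_{i\in I}c_i(u,S)^2/(16\rho^2|S|))\le2^{|I|/2}$. There are at most $N^{j+1}$ pairs $(u,S)$ with $|S|=j$. By Markov's inequality and a union bound, with probability $1-O(N^{-20})$ all pairs satisfy
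\[
\sum_{i\in I}c_i(u,S)^2=O\big(\rho^2|S|(|I|+\lambda|S|)\big).
\]
Let $D'_u$ be row $u$ of $D'$. On this event, $\sum_{i,u}c_i(u,D_u')^2\le\sigma_D^2$ for a number $\sigma_D^2=O(\rho^2|D|(|I|+\lambda\sqrt{|D|}))$.

Now $\sum_{e\in D'}Y(e)=\sum_{i,u}x_i(u)c_i(u,D'_u)$, and $x_i$ is uniform given the past and $y_i$. So for every real $\mu$,
\[
\E\exp\Big(\mu\sum_{e\in D'}Y(e)-\frac{\mu^2}2\sum_{i,u}c_i(u,D_u')^2\Big)\le1 .
\]
The probability that the event above holds and $\sum_{D'}Y(e)>\sigma_D\sqrt{2a}$ is therefore at most $e^{-a}$. Taking $a$ to be a large multiple of $s$, and a union bound over the family, proves \eqref{e:level}. If $|V_1|=1$, each column of $D$ has at most one entry. The argument for columns then applies with $\sigma_D^2=4\rho^2|I||D|$, and the term $\lambda\sqrt{|D|}$ disappears.

\emph{Step 4: summation.} Let $\omega=\sum_e(Q(e)+Q(e)^2)$. By Jensen's inequality and the integrality of $H_{I'}$, we have $\E\omega\le2\nu_{I'}$. Also $|D_\zeta|\le\omega\min\{\zeta^{-1},\zeta^{-2}\}$. Integrating \eqref{e:level} over $0<\zeta\le k$ and using concavity bounds the contribution of $I\times I'$ by
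\[
O(\rho\sqrt s)\Big(\lambda\sqrt{|I|\,\nu_{I'}}+\sqrt\lambda\,\nu_{I'}^{3/4}\Big).
\]
For each length $\ell$ there are at most $k/\ell$ sibling pairs, and their $\nu_{I'}$ sum to at most $\nu$. Apply H\"older's inequality and sum over the $O(\lambda)$ lengths $\ell\ge b_0$. This gives
\[
\nu\le\frac\nu2+O(1)+O(\rho\sqrt s)\Big(\lambda^2\sqrt{k\nu}+\sqrt\lambda\,\nu^{3/4}(k/b_0)^{1/4}\Big).
\]
Hence $\nu=O(1+\lambda^4k\rho^2s+\lambda^3k\rho^6s^2)$. The last term is absent if $|V_1|=1$.
\end{proof}

\subsection{The hard queries}

In case (a), let $\Delta=C_1\lambda m/n$ for a large constant $C_1$, and let $\mathcal G$ consist of the $m$-edge bipartite graphs with all degrees at most $\Delta$. In case (b), let $\Delta=1$ and let $\mathcal G$ consist of all $m$-edge graphs. In both cases $\mathcal G$ contains at least half of all $m$-edge bipartite graphs, and degrees in $V_2$ are at most $\Delta$.

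Put $\rho=60\alpha/m$, so that $\rho^2=3600\kappa/m$. We may assume $\kappa^2m\le c_1N/\lambda^2$ for a small constant $c_1$, since otherwise both conclusions of Theorem~\ref{t:lb} already hold. By choosing $c$ and $c_1$ small, we can ensure for any desired constant $c_2>0$ that
\begin{equation}\label{e:par}
\rho\Delta\le c_2,\qquad\rho^4\Delta|V_1|\le1,\qquad\text{and in case (a)}\quad\rho^2\Delta\sqrt m\le c_2 .
\end{equation}
Indeed, in case (a) we have $\rho^2\Delta\sqrt m=O(\lambda\kappa\sqrt m/n)=O(\sqrt{c_1})$, $\Delta\le\sqrt m$ and $|V_1|\le m$. In case (b), $\rho\le60c$.

Let $A$ be a subgraph of a member of $\mathcal G$, and let $|\theta|\le\rho$. Define a distribution $\mathcal D(A,\theta)$ on sign vectors $(x,y)$ as follows. The vector $x$ is uniform. Given $x$, the $y_v$ are independent with means $\mu_v=\theta(A^\top x)_v$. The associated cut separates the vertices by sign, and its value in an $m$-edge graph $G$ is $(m-x^\top Gy)/2$. For $e=(u,v)$, put
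\[
\psi_e=\frac{x_uy_v-\theta}{1-\theta^2}\in[-2,2].
\]

\begin{lemma}\label{l:query}
Let $f(x,y)$ be any function with values in $[-1,1]$. Under $\mathcal D(A,\theta)$ the following hold.
\begin{itemize}
\item[(i)] For any matrix $C$, the variable $x^\top Cy$ has mean $\theta\ip CA$ and variance at most $2\|C\|_F^2$.
\item[(ii)] $\E\big[f\sum_{e\in A}\psi_e\big]\ge\frac{d}{d\theta}\E f-\frac1{10\rho}$.
\item[(iii)] For $e\notin A$, let $d_e$ be the expectation of $f\psi_e$ under $\mathcal D(A+e,\theta)$. Then $\sum_{e\notin A}d_e^2=O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The variance given $x$ has expectation at most $\E\|C^\top x\|_2^2=\|C\|_F^2$. The mean given $x$ is $\theta x^\top CA^\top x$. It is constant in case (b). In case (a), $\|A\|\le\Delta$, so its variance is at most $2\rho^2\Delta^2\|C\|_F^2\le\|C\|_F^2$.

(ii) Put $\tilde y_v=y_v/(1+y_v\mu_v)$. Given $x$, these variables are independent, have mean zero and are bounded by $2$. They satisfy
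\[
y_v\tilde y_v=1-\mu_v\tilde y_v,\qquad y_v-\tilde y_v=\mu_v-\mu_v^2\tilde y_v .
\]
Differentiating the density gives $\frac d{d\theta}\E f=\E[f\Xi]$, where $\Xi=\sum_v(A^\top x)_v\tilde y_v$. In case (b), $\Xi=\sum_{e\in A}\psi_e$ exactly. In case (a),
\[
\sum_{e\in A}\psi_e-\Xi=\theta^2\sum_{e\in A}\psi_e+\theta\big(\|A^\top x\|_2^2-|A|\big)-\sum_v(A^\top x)_v\mu_v^2\tilde y_v .
\]
The three terms have $L^2$ norms $O(\rho^2\sqrt m)$, $O(\rho\Delta\sqrt m)$ and $O(\rho^2\Delta^2\sqrt m)$. By \eqref{e:par}, their sum is at most $1/(10\rho)$.

(iii) The density of $\mathcal D(A+e,\theta)$ relative to $\mathcal D(A,\theta)$ is $1+\theta x_u\tilde y_v$. Hence $(1-\theta^2)d_e=\E[f\chi_e]$, where
\[
\chi_e=(x_uy_v-\theta)(1+\theta x_u\tilde y_v)=x_uy_v-\theta\mu_v\tilde y_v-\theta^2x_u\tilde y_v .
\]
Use part (i), the conditional independence of the $\tilde y_v$, the bound $\E\mu_v^2\le\rho^2\Delta$, and the Cauchy--Schwarz inequality in each column. They give
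\[
\Big\|\sum_{e\notin A}d_e\chi_e\Big\|_{L^2}\le\big(\sqrt2+2\rho^2\sqrt{\Delta|V_1|}+2\rho^2\big)\|d\|_2=O(\|d\|_2).
\]
Thus $(1-\theta^2)\|d\|_2^2=\E[f\sum_ed_e\chi_e]=O(\|d\|_2)$.
\end{proof}

\subsection{The analyst}

Let $k=\lceil C_2\lambda\rho^2m^2\rceil$ for a large constant $C_2$, and let $\Theta=k/(4\rho m)$. Note that $m\lambda\le k\le N^3$ and $k=O(\alpha^2\lambda)$. The analyst knows a graph $G\in\mathcal G$ and keeps a score for each of its edges, initially $0$. In round $t$ it has a set $A_t\subseteq G$ of active edges and does the following.
\begin{enumerate}
\item Draw $\theta_t$ uniformly from $[-\rho,\rho]$, draw $(x_t,y_t)\sim\mathcal D(A_t,\theta_t)$, and ask the associated cut.
\item On receiving the answer $a_t$, put $f_t=\operatorname{sign}(m-2a_t)$.
\item Add $f_t\psi_{t,e}$ to the score of each $e\in A_t$, where $\psi_{t,e}$ is $\psi_e$ evaluated at $(x_t,y_t,\theta_t)$.
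\end{enumerate}
The analyst records each increment rounded up to a multiple of $1/k$. A recorded score has $O(\lambda)$ bits and exceeds the true score by at most $1$. An edge is \emph{accused} once its recorded score reaches $\Theta$.

The oblivious analyst uses $A_t=G$ in every round, so its queries do not depend on the answers. The adaptive analyst lets $A_t$ be the set of unaccused edges. It stops as soon as $|A_t|<m/2$, and we put $f_t=0$ from then on.

In the next two lemmas, $G$ is uniform in $\mathcal G$ and $e$ is a uniform edge of $G$.

\begin{lemma}\label{l:in}
If the input of the mechanism is $G$, then $e$ is accused with probability $\Omega(1/\kappa)$ in the oblivious case, and with probability at least $1/16$ in the adaptive case.
\end{lemma}
\begin{proof}
Let $Z_e$ be the final true score of $e$. Suppose that the analyst stops early with probability at most $1/8$. This always holds in the oblivious case.

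Fix $t$, and force $\theta_t=\pm\rho$. The result is an analyst of the same kind, so the accuracy guarantee applies to it. If round $t$ takes place, then by Lemma~\ref{l:query}(i), $x_t^\top Gy_t$ has mean $\pm\rho|A_t|$ and variance at most $2\alpha^2$. Here $\rho|A_t|\ge30\alpha$. By Chebyshev's inequality and accuracy, the probability that the round takes place and $f_t\ne\operatorname{sign}\theta_t$ is at most $0.11$.

Given the past and the random string of the mechanism, $f_t$ is a function of $(x_t,y_t)$. Integrating Lemma~\ref{l:query}(ii) over $\theta_t$ gives
\[
\E\Big[f_t\sum_{e\in A_t}\psi_{t,e}\Big]\ge\frac{\E[f_t\mid\theta_t=\rho]-\E[f_t\mid\theta_t=-\rho]}{2\rho}-\frac1{10\rho}\ge\frac{7/8-0.22-0.1}\rho\ge\frac1{2\rho}.
\]
Summing over $t$ shows that $\E Z_e\ge2\Theta$ for the random edge $e$.

In the adaptive case every score is at most $\Theta+2<2\Theta$, a contradiction. So with probability more than $1/8$ the analyst stops early, having accused half of the edges.

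In the oblivious case, fix $G$. The vectors $\psi_t=(\psi_{t,e})_{e\in G}$ are independent, with $\|\psi_t\|_2^2\le4m$. Lemma~\ref{l:query}(i) gives $\E\psi_t\psi_t^\top\preceq3I$. By Fact~\ref{f:mc},
\[
\E\sum_{e\in G}Z_e^2=\E\Big\|\sum_tf_t\psi_t\Big\|_2^2\le k\,\E\Big\|\sum_t\psi_t\psi_t^\top\Big\|=O(k^2).
\]
So $\E Z_e^2=O(k^2/m)$. From $2\Theta\le\Theta+(\E Z_e^2\cdot\Pr[Z_e\ge\Theta])^{1/2}$ we get $\Pr[Z_e\ge\Theta]=\Omega(1/(\rho^2m))=\Omega(1/\kappa)$.
\end{proof}

\begin{lemma}\label{l:out}
Let $\bar s=s+\lceil C_3m\lambda\rceil$ for a large constant $C_3$. If the analyst uses $G$ but the input of the mechanism is $G-e$, then $e$ is accused with probability
\[
O\Big(\frac{\lambda^5\kappa^2(\bar s+\rho^4\bar s^2)+\kappa m}N\Big).
\]
In case (b) the term $\rho^4\bar s^2$ may be omitted.
\end{lemma}
\begin{proof}
Write $G^-=G-e$. The pair $(G^-,e)$ is uniform over at least $\frac m2\binom Nm\ge\frac N4\binom N{m-1}$ possibilities. So it suffices to fix $G^-$ and bound $\frac1N\sum_e\Pr[e\text{ is accused}]$, where the sum is over those $e$ with $G^-+e\in\mathcal G$. Fix also all $\theta_t$ and the random string of the mechanism. Modify the analyst so that $e$ always stays active. This changes nothing until $e$ is accused.

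We simulate this interaction without knowing $e$. The state $M_t$ consists of the state of the mechanism and the recorded scores of the edges of $G^-$. It has at most $\bar s$ bits. The state $M_{t-1}$ determines $A_t^-=A_t-e$, and whether the analyst has stopped.

The simulator receives a sample $(x_t,y_t')$ as in Lemma~\ref{l:pair}, with $\rho_t=2\theta_t$. It draws the signs $y_t(v)$ independently with means
\[
\theta_t\big((A_t^-)^\top x_t\big)_v+y'_t(v)/2,
\]
which lie in $[-1,1]$ by \eqref{e:par}. It then runs the mechanism on the associated cut and updates the scores of $G^-$. Under $P_e$, the pair $(x_t,y_t)$ has exactly the distribution $\mathcal D(A_t^-+e,\theta_t)$. So the simulation is exact. Since $k\rho^2=O(\lambda\kappa^2)$, Lemma~\ref{l:pair}(ii) gives
\[
\sum_eP_e[\tau_e\le k]=O\big(\lambda^5\kappa^2(\bar s+\rho^4\bar s^2)\big).
\]

Let $d_t(e,a)$ be the expectation of $f_t\psi_{t,e}$ under $P_e$ given $M_{t-1}=a$. If $e$ is accused, its true score reaches $\Theta-1>2\Theta/3$. Then either the martingale $\sum_{i\le t}(f_i\psi_{i,e}-d_i(e,M_{i-1}))$ reaches $\Theta/3$, or $\sum_t|d_t(e,M_{t-1})|\ge\Theta/3$.

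The first event has probability at most $1/N$ by the maximal form of Azuma's inequality, because $\Theta^2/k\ge C_2\lambda/16$. For the second, Lemma~\ref{l:query}(iii) gives $\sum_ed_t(e,a)^2=O(1)$ for every $a$. By Markov's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{l:pair}(i),
\[
\sum_eP_e\Big[\sum_t|d_t(e,M_{t-1})|\ge\frac\Theta3,\ \tau_e>k\Big]\le\frac{9k}{\Theta^2}\sum_t2\,\E_0\sum_ed_t(e,M_{t-1})^2=O\Big(\frac{k^2}{\Theta^2}\Big)=O(\kappa m).
\]
Adding the three bounds proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{t:lb} and \ref{t:main}}

\begin{proof}[Proof of Theorem \ref{t:lb}]
Let $j=1$ in the oblivious case and $j=0$ in the adaptive case. For fixed $(G,e)$, the accusation of $e$ is an event in the view of the analyst, and the inputs $G$ and $G-e$ are neighboring. The probability $\Omega(\kappa^{-j})$ in Lemma~\ref{l:in} is at least $2/m$, since $1/m\le\kappa/m\le c_2^2$. By privacy, the probability in Lemma~\ref{l:out} is also $\Omega(\kappa^{-j})$.

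Put $X=\kappa^{2+j}\bar s/N$. Then $\kappa^{1+j}m/N\le X$. In case (a), $N\le m^2$, so $\rho^4\bar s=O(\kappa^2\bar s/m^2)=O(X)$. In both cases we obtain $\lambda^5(X+X^2)=\Omega(1)$. Hence $X=\Omega(\lambda^{-5})$. The theorem follows from $\bar s=O(\lambda(s+m))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The upper bounds follow from Theorems~\ref{t:obl} and~\ref{t:ada} and Remark~\ref{r:bits}. For the lower bounds, let $\alpha$ be the error of a mechanism. Both claimed rates are at most $n$, so we may assume $\alpha\le n$. Then $k\ge n^3$ queries are enough for Theorem~\ref{t:lb}, which gives the claimed lower bounds on $\max\{\alpha,\sqrt m\}$.

It remains to see that $\alpha=\Omega(\sqrt m)$, which is the reconstruction argument of \cite{DN03}. Let $w$ be a uniformly random subgraph of a fixed bipartite graph with $m$ edges. The cut between the two sides, together with the cut of a sign vector $(x,y)$, determines $\sum w_{uv}x_uy_v$ up to $3\alpha$. By Fact~\ref{f:mc}, there are $O(m\log m)$ sign vectors for which the vectors $(x_uy_v)_{uv}\in\mathbb R^m$ have empirical second moment at least $I/2$. Any two subgraphs consistent with accurate answers to these queries differ in $O(\alpha^2)$ edges. If $\alpha/\sqrt m$ were a sufficiently small constant, we could guess a random bit of $w$ with probability above $0.85$. Privacy allows at most $e/(1+e)+1/m$.
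\end{proof}

\begin{remark}[Dependence on $\eps$]
Multiply all weights in the hard instances by $\lfloor1/\eps\rfloor$. By group privacy, the lower bounds on the error grow by a factor $\Omega(1/\eps)$ whenever $\delta\le\eps/(3m)$. So the dependence on $\eps$ in Theorems~\ref{t:obl} and~\ref{t:ada} is also optimal for weighted graphs.
\end{remark}

\section{A detailed comparison with other approaches}\label{s:compare}

\subsection{Synthetic graphs}
The optimal purely additive error for all cuts is $\widetilde\Theta(\sqrt{mn})$ \cite{EKKL20,LUZ24}. With a constant multiplicative error, the additive error of polynomial-time algorithms has been reduced to $n^{5/4+o(1)}$ \cite{ACD25}, then $n^{13/12+o(1)}$ for unweighted graphs \cite{FLP26}, then $\tO(n)$ \cite{EKK26}, and finally the optimal $\Theta(n\log n)$ \cite{LM26}. These results cover exponentially many cuts without interaction. Ours cover polynomially many cuts online, and have error polynomially below $n$ whenever $m\le n^{2-\Omega(1)}$.

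\subsection{Online mechanisms}
The scheme of testing a hypothesis and updating it on mistakes is that of \cite{HR10,GRU12}. Hardt and Rothblum \cite{HR10} also subsample the universe for smooth databases. In our setting, subsampling alone leaves about $N/\kappa$ coordinates. This gives error $\sqrt m\,(N/s)^{1/2}$, which is about $n$ in linear space. The improvement to the exponent $1/6$ comes from the pool. Without a memory constraint, Nikolov and Tang \cite{NT26} compete with the best offline factorization mechanism up to polylogarithmic factors, even for adaptive queries. Theorem~\ref{t:main} shows that a polynomial gap between the two kinds of analyst appears once memory is limited.

\subsection{Lower bounds on resources}
Dwork, Naor and Vadhan \cite{DNV12} showed that a stateless mechanism cannot answer many more than $m^2$ counting queries. Ullman \cite{Ull13} proved a similar limit for efficient mechanisms under cryptographic assumptions. Theorem~\ref{t:lin} determines how much state is needed to pass this limit.

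Space lower bounds for private streaming were proved under cryptographic assumptions in \cite{DSWZ23}, and unconditionally for user-level privacy in \cite{ELM26}. There the algorithm lacks the memory to store its data. Here the data is available for free, and the required memory can be much larger than the data.

Dagan and Shamir \cite{DS18} proved the memory--sample bound $ks=\widetilde\Omega(N/\rho^2)$ for detecting a correlated pair when $\rho$ is polynomially small. They observe that it cannot hold for $\rho$ well above $n^{-1/2}$. Our hard queries on sparse graphs lie in that range, and we need to control small success probabilities. For these reasons we proved Lemma~\ref{l:pair} directly.

\end{document}
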